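\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{hyp}[2]{\par\medskip\noindent{\bf #1 #2.}\ }{\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
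\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Converse of Neishtadt's Theorem\\ for Dynamic Hopf Bifurcations with Scalar Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Neishtadt, the slow passage through a Hopf bifurcation is
delayed in analytic systems. We prove a converse for an analytic system driven
by one scalar input, given by a $C^3$ function $\ph$ of the slow time or of an
analytic scalar output. We assume that the input acts on the critical mode and
that the output drifts with nonzero speed. Then a delay of fixed length occurs
for all sufficiently slow passages if and only if $\ph$ is real analytic near
the bifurcation point. With several linearly independent inputs, analyticity is
equivalent to the persistence of the delay under small linear feedbacks.
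Persistence is needed there: a single smooth open loop control acting on the
critical mode can restore the delay in a system which is analytic in the state
and the control, but only smooth in time.
\end{abstract}

\noindent
\emph{2020 Mathematics Subject Classification.} 34E15, 34C23, 34H20, 26E05.

\noindent
\emph{Key words and phrases.} Hopf bifurcation, bifurcation delay, feedback
control, singular perturbations, analytic regularity.


\section{Introduction}
\label{sec_in}

Consider a device whose state $x\in\R^n$ depends on a parameter which changes
slowly as the device ages. In terms of the slow time $\tau$, its evolution is
given by
\begin{equation}
\label{in1}
\eps\frac{\dd x}{\dd\tau} = f(x,\lambda(\tau)), \qquad 0<\eps\ll1 .
\end{equation}
Suppose that the operating equilibrium becomes unstable in a Hopf bifurcation
at $\tau=0$. If $f$ and $\lambda$ are analytic, solutions stay near the
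unstable equilibrium for a slow time which does not shrink as $\eps\to0$. This
\emph{bifurcation delay} was discovered in an example by Shishkova \cite{Sh}
and proved in general by Neishtadt \cite{Ne}. Its duration is governed by the
behaviour of the system in complex time \cite{Ne,DD,Ne2}; see \cite{FS,NT} for
surveys.

The delay hides the loss of stability from an observer, which led Berglund
\cite{B} to ask for a scalar feedback that removes it. His control turns the
Hopf bifurcation into a bifurcation with double zero eigenvalue, and requires
three coefficients to be tuned exactly. One would like to know, more generally,
which controls remove the delay and which do not. A second question comes from
modelling. The function $f$ in \eqref{in1} expresses physical laws and is often
analytic, but an ageing law $\lambda(\tau)$ has no reason to be. For which
ageing laws is there a delay?

Both questions concern the role of analyticity. Neishtadt gave examples of
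$C^\infty$ systems without delay \cite{Ne}, and on this basis analyticity is
regarded as the cause of the phenomenon (see the introduction of \cite{Ne2}).
Examples, however, only show that the hypothesis cannot simply be dropped. They
leave room for a weaker one, such as quasi-analyticity, and they do not decide
whether a given nonanalytic system has a delay. We are not aware of an earlier
result deducing regularity of a nonlinear system from its delay.

In this paper we answer both questions for systems of the form
\begin{equation}
\label{in2}
\eps\frac{\dd x}{\dd\tau} = f(x,\tau,u), \qquad u=\ph(h(x,\tau)),
\end{equation}
where $f$ and the scalar output $h$ are analytic, and $\ph$ is only of class
$C^3$. This includes ageing laws and open loop controls ($h=\tau$), as well as
output feedbacks. We assume that the controlled system still has a Hopf
bifurcation, and that the output drifts along the equilibrium branch. The
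results are the following.
\begin{enumerate}
\item \emph{One input:} if $u$ is scalar and acts on the critical mode, the
bifurcation is delayed if and only if $\ph$ is analytic at the bifurcation
point. This applies to each individual system, with no exceptional set of
functions $\ph$.
\item \emph{Several inputs:} if the inputs act in linearly independent
directions, the delay persists under small linear feedbacks if and only if
$\ph$ is analytic.
\item \emph{Restoring the delay:} an arbitrary $C^\infty$ time dependence of
$f$ can be compensated by one smooth open loop control acting on the critical
mode. Hence the first result fails for two inputs.
\end{enumerate}

The usual tool of the theory, integration along paths in complex time, is not
available, because the existence of a continuation is what we have to prove.
Our strategy is to keep the time real and to make $\eps$ complex. We first show
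that a delay for real $\eps$ implies a delay for $\eps$ in a complex sector. We
then regard the whole family of delayed solutions as a single function of time,
with values in an algebra of holomorphic functions of $\eps$. In this space the
equation turns out to be \emph{elliptic} for the pair formed by the solution
and the input, and analyticity follows as in elliptic regularity theory.

Section \ref{sec_pro} contains the precise statements. In Section
\ref{sec_lin} we quote Neishtadt's theorem and discuss a linear example. The
two steps of the proof are carried out in Sections \ref{sec_cx} and
\ref{sec_reg}. Section \ref{sec_res} constructs the control restoring the
delay, and Section \ref{sec_rem} comments on the hypotheses.


\section{The Problem and Main Results}
\label{sec_pro}

We consider \eqref{in2} with $x\in\R^n$ and $u\in\R^m$. We write
\begin{equation}
\label{pro1}
g(x,\tau)=f\bigl(x,\tau,\ph(h(x,\tau))\bigr), \qquad
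b=\partial_uf(0,0,0)\in\R^{n\times m},
\end{equation}
and make the following hypotheses.

\begin{hyp}{(H1)}{Smoothness}
The functions $f$ and $h$ are real analytic near the origin, $h$ is scalar, and
$\ph$ is of class $C^3$ near $0$. All three vanish at the origin.
\end{hyp}

\begin{hyp}{(H2)}{Hopf bifurcation}
The matrix $A_0=\partial_xg(0,0)$ has simple eigenvalues $\pm\ii\omega_0$, with
$\omega_0>0$, and the rest of its spectrum lies in the open left half plane.
Let $x^\star(\tau)$ be the branch of zeros of $g$ through the origin, and let
$a(\tau)\pm\ii\omega(\tau)$ be the corresponding eigenvalues of
$A(\tau)=\partial_xg(x^\star(\tau),\tau)$. Then $a'(0)>0$.
\end{hyp}

We fix a row vector $\ell\neq0$ with $\ell A_0=\ii\omega_0\ell$.

\begin{hyp}{(H3)}{Controllability}
The input is scalar, and $\ell b\neq0$.
\end{hyp}

\begin{hyp}{(H4)}{Velocity of the output}
The derivative $\nu$ of $h(x^\star(\tau),\tau)$ at $\tau=0$ is not zero.
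\end{hyp}

Hypothesis (H3) says that $b$ has a nonzero component in the critical plane,
and is the controllability condition of \cite{B}. Hypothesis (H4) is automatic
for $h=\tau$. Replacing $h$ by $-h$ and $\ph(s)$ by $\ph(-s)$ if necessary, we
always take $\nu>0$.

\begin{definition}
\label{def_delay}
The bifurcation is \emph{delayed} if there are times $\tau_0<0<\tau_1$ and, for
all sufficiently small $\eps>0$, solutions $x_\eps$ on $[\tau_0,\tau_1]$ which
converge uniformly to $x^\star$ as $\eps\to0$.
\end{definition}

Only one solution is required for each $\eps$. We assume nothing about the rate
of convergence or the dependence of $x_\eps$ on $\eps$. Our main result reads
as follows.

\begin{theorem}
\label{thm_main}
Under Hypotheses {\rm(H1)--(H4)}, the bifurcation is delayed if and only if
$\ph$ is real analytic in a neighbourhood of $0$.
\end{theorem}

Thus if $\ph$ is not analytic, then for any $\tau_0<0<\tau_1$ there are a
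constant $c>0$ and a sequence $\eps_k\to0$ for which no solution stays within
distance $c$ of $x^\star$ on $[\tau_0,\tau_1]$. Example \ref{ex_lac} shows that
``a sequence'' cannot be replaced by ``all small $\eps$''. The two situations
described in the introduction are special cases.

\begin{cor}
\label{cor_main}
Let $f(x,\lambda)$ be analytic, vanish at the origin and satisfy {\rm(H2)},
with equilibrium branch $x^\star(\lambda)$, and let
$v_0=\dd x^\star/\dd\lambda(0)$.
\begin{enumerate}
\item Assume $\ell v_0\neq0$. Let $\lambda(\tau)$ be of class $C^3$, with
$\lambda(0)=0$ and $\lambda'(0)>0$. The bifurcation in \eqref{in1} is delayed
if and only if $\lambda(\tau)$ is analytic near $0$.
\item Let $b,c\in\R^n$ satisfy $\ell b\neq0$ and $c\cdot v_0\neq0$. Let $\ph$
be of class $C^3$, with $\ph(0)=\ph'(0)=\ph''(0)=0$. The bifurcation in
$\eps\,\dd x/\dd\tau=f(x,\tau)+b\,\ph(c\cdot x)$ is delayed if and only if
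$\ph$ is analytic near $0$.
\end{enumerate}
\end{cor}

Indeed, in the first case $\ell\,\partial_\lambda f(0,0)=-\ii\omega_0\ell v_0$,
and in the second the feedback does not change $A_0$, $v_0$ or $a'(0)$. Note
that the size of $\ph$ plays no role. A feedback as weak as
$\ph(s)=\e^{-1/s^2}$ destroys the delay in the sense of Definition
\ref{def_delay}, and so does any nonanalytic member of a quasi-analytic class.

For several inputs, it is the persistence of the delay which characterizes
analyticity.

\begin{theorem}
\label{thm_vec}
Assume {\rm(H1)}, {\rm(H2)}, {\rm(H4)}, and that $b$ has rank $m$. Then $\ph$
is analytic near $0$ if and only if the bifurcation in
\begin{equation}
\label{pro2}
\eps\frac{\dd x}{\dd\tau}=g(x,\tau)+Kx
\end{equation}
is delayed for all sufficiently small $K\in\R^{n\times n}$ for which
\eqref{pro2} satisfies {\rm(H2)}. In fact, every neighbourhood of $0$ contains
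$m$ such matrices for which the delay already implies analyticity.
\end{theorem}

The last result goes in the opposite direction.

\begin{theorem}
\label{thm_res}
Let $f(x,\tau,u)$, with $u$ scalar, be of class $C^\infty$ for $\tau$ in a real
and $(x,u)$ in a complex neighbourhood of the origin. Assume that $f$ is
holomorphic in $(x,u)$, real for real arguments and zero at the origin, that
$f(x,\tau,0)$ satisfies {\rm(H2)}, and that $\ell\,\partial_uf(0,0,0)\neq0$.
Then there is a real $C^\infty$ function $u(\tau)$, defined near $0$ and
independent of $\eps$, with $u(0)=0$ and $u'(0)$ as small as desired, such that
\begin{equation}
\label{pro3}
\eps\frac{\dd x}{\dd\tau}=f(x,\tau,u(\tau))
\end{equation}
satisfies {\rm(H2)} and has a delayed bifurcation.
\end{theorem}

In the proofs, $C$ and $c$ denote positive constants, independent of $\eps$,
whose values may change from line to line.


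\section{The Analytic and the Linear Problem}
\label{sec_lin}

That analyticity implies delay in Theorems \ref{thm_main} and \ref{thm_vec} is
the content of the following known result (see also \cite[Section 3]{B}).

\begin{theorem}[Neishtadt \cite{Ne}]
\label{thm_ne}
If $g(x,\tau)$ is analytic near the origin, vanishes there and satisfies
{\rm(H2)}, then the bifurcation in $\eps\,\dd x/\dd\tau=g(x,\tau)$ is delayed.
\end{theorem}

To see why a converse may be expected, consider the linear equation
\begin{equation}
\label{lin1}
\eps\frac{\dd z}{\dd\tau}=(\tau+\ii)z+\ph(\tau), \qquad z\in\C,
\end{equation}
where $\ph$ is real and $\ph,\ph'$ are bounded. Let
$\Psi(\tau)=\tau^2/2+\ii\tau$. An integration by parts shows that the solutions
\begin{equation}
\label{lin2}
z_\pm(\tau)=\frac1\eps\int_{\pm\infty}^\tau
\e^{[\Psi(\tau)-\Psi(r)]/\eps}\ph(r)\,\dd r
\end{equation}
are $\cO(\eps^{1/2})$-close to the equilibrium for $\pm\tau\geqslant0$. They
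differ by $\eps^{-1}\e^{\Psi(\tau)/\eps}I(\eps)$, where
\begin{equation}
\label{lin3}
I(\eps)=\int_\R\e^{-(r^2/2+\ii r)/\eps}\ph(r)\,\dd r .
\end{equation}
The delay thus amounts to the exponential smallness of this splitting, a point
of view which goes back to \cite{DD}. Now \eqref{lin3} is the
Fourier--Bros--Iagolnitzer transform of $\ph$ at one point of phase space, and
the exponential decay of this transform on an open set characterizes microlocal
analyticity \cite{Sj}. For \eqref{in2} we have to replace this criterion by a
nonlinear argument, since the unknown function also enters the eigenvalues and
all higher order terms.

\begin{example}
\label{ex_lac}
Let $\ph(\tau)=\sum_{j\geqslant1}\e^{-j^2}\sin(4^j\tau)$. This function is
smooth, but not analytic at $0$, because
$\abs{\ph^{(2k+1)}(0)}\geqslant\e^{-k^2}4^{k(2k+1)}$. The contribution of
$\e^{\ii\xi r}$ to \eqref{lin3} is
$\sqrt{2\pi\eps}\,\e^{-(1-\eps\xi)^2/2\eps}$. For $\eps=2\cdot4^{-k}$ and
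$\xi=\pm4^j$ we have $\abs{1-\eps\xi}\geqslant\frac12$, so that
$I(\eps)=\cO(\e^{-1/8\eps})$. Along this sequence, $z_-$ follows the
equilibrium up to any time $\tau_1<\frac12$.
\end{example}


\section{Complex Values of the Small Parameter}
\label{sec_cx}

In this section we assume (H1), (H2), (H4), and that the bifurcation is
delayed. The number $m$ of inputs is arbitrary. We first take the output as a
new time variable, so that $\ph$ is only evaluated at real points when $\eps$
becomes complex. Then we construct delayed solutions for $\eps$ in a sector.


\subsection{Reduction of the Equation}
\label{ssec_red}

Let $A(\tau)$ be a real $C^1$ matrix whose spectrum behaves as in (H2). Near
$\tau=0$ there is a $C^1$ matrix $S(\tau)$, with the first two columns complex
conjugate and the others real, such that
\begin{equation}
\label{red1}
S^{-1}AS=B=\diag(\rho_1,\rho_2,A_-), \qquad
\rho_{1,2}=a\pm\ii\omega, \qquad
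\re\langle A_-w,w\rangle\leqslant-2\kappa\abs{w}^2
\end{equation}
for some $\kappa>0$ and all $w\in\C^{n-2}$. For $y=(y_1,y_2,y_-)$ we use the
norm $\abs y=\max\{\abs{y_1},\abs{y_2},\abs{y_-}\}$. The first lemma improves
the convergence in Definition \ref{def_delay}.

\begin{lemma}
\label{lem_track}
Let $G(x,\tau,\eps)$ be real and of class $C^2$. Let $x^\star(\tau)$ be a
branch of zeros of $G(\cdot,\tau,0)$ whose linearization $A(\tau)$ behaves as
in {\rm(H2)}, and put
$x_1=A^{-1}[\dot x^\star-\partial_\eps G(x^\star,\tau,0)]$. If solutions
$x_\eps$ of $\eps\dot x=G(x,\tau,\eps)$ converge uniformly to $x^\star$ on a
neighbourhood of $\tau=0$, then
\begin{equation}
\label{red2}
x_\eps=x^\star+\eps x_1+\cO(\eps^{3/2})
\end{equation}
uniformly on a smaller neighbourhood, independent of $\eps$.
\end{lemma}

\begin{proof}
We work on an interval $[-3T,3T]$ on which $\abs a\leqslant\kappa/2$ and
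$\dot a\geqslant c$. Writing $x_\eps=x^\star+\eps x_1+Sz$, we obtain
$\eps\dot z=Bz+\cO(\eps^2+\abs z^2)$, with $z_2=\bar z_1$. The Lipschitz
functions $\alpha=\abs{z_1}$ and $\beta=\abs{z_-}$ tend uniformly to $0$, and
almost everywhere
\begin{equation}
\label{red3}
\abs{\eps\dot\alpha-a\alpha}\leqslant C(\eps^2+\alpha^2+\beta^2), \qquad
\eps\dot\beta\leqslant-2\kappa\beta+C(\eps^2+\alpha^2+\beta^2).
\end{equation}
Where $\beta>\alpha$, this gives
$\eps(\dot\beta-\dot\alpha)\leqslant-\kappa(\beta-\alpha)+C\eps^2$ for small
$\eps$. Hence on $[-2T,3T]$ we have $\beta\leqslant\alpha+C\eps^2$, and
therefore
\begin{equation}
\label{red4}
\abs{\eps\dot\alpha-a\alpha}\leqslant C(\eps^2+\alpha^2).
\end{equation}
For $\abs\tau\geqslant T$ the term $C\alpha^2$ is at most $\abs a\alpha/2$.
Integrating forward from $-2T$ and backward from $2T$, we find
$\alpha(\pm T)=\cO(\eps^2)$. On $[-T,0]$, as long as $\alpha\leqslant\eps$, we
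get
\[
\alpha(\tau)\leqslant\alpha(-T)
+C\eps\int_{-T}^\tau\e^{-c(\tau-r)^2/2\eps}\,\dd r=\cO(\eps^{3/2}).
\]
Thus $\alpha$ never reaches $\eps$, and the bound holds on all of $[-T,0]$. On
$[0,T]$ we argue in the same way, backward from $T$.
\end{proof}

The map $(x,\tau)\mapsto(f(x,\tau,0),h(x,\tau))$ has an invertible differential
at the origin. Indeed, a vector in its kernel is annihilated by $\dd h$ and
$\dd g$. It is therefore a multiple of $(\dot x^\star(0),1)$, and vanishes by
(H4). Consequently the equations $f(x,\tau,p)=w$, $h(x,\tau)=s$ have a unique
small solution $(x,\tau)=X(w,s,p)$, which is analytic. We define
\begin{equation}
\label{red5}
F(v,s,p,q,\eps)=
\frac{\partial_xf\,v+\partial_\tau f}{\partial_xh\,v+\partial_\tau h}
+\partial_uf\,q,
\end{equation}
where the derivatives are taken at $(x,\tau)=X(\eps v,s,p)$ and $u=p$. This
function is analytic near the point
\begin{equation}
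\label{red6}
(v,s,p,q,\eps)=(v_0,0,0,q_0,0), \qquad v_0=\dot x^\star(0), \quad q_0=\ph'(0).
\end{equation}
Let $x(\tau)$ be a solution of \eqref{in2} near the origin whose velocity
$v=\dot x$ is close to $v_0$. Then $s=h(x(\tau),\tau)$ is increasing. We
differentiate the relation $\eps v=f(x,\tau,\ph(s))$ with respect to $\tau$ and
divide by $\dot s$, which yields
\begin{equation}
\label{red7}
\eps\frac{\dd v}{\dd s}=G(v,s,\eps), \qquad
G(v,s,\eps)=F\bigl(v,s,\ph(s),\ph'(s),\eps\bigr).
\end{equation}
The function $G$ is of class $C^2$, and holomorphic in $(v,\eps)$.

Let $\tau(s)$ be the inverse of $\tau\mapsto h(x^\star(\tau),\tau)$. Since
$X(0,s,\ph(s))=(x^\star(\tau(s)),\tau(s))$, we have
\begin{equation}
\label{red8}
G(v,s,0)=\frac{\partial_xg\,v+\partial_\tau g}{\partial_xh\,v+\partial_\tau h}
=\frac{A(\tau(s))\,[v-v^\star(s)]}{\partial_xh\,v+\partial_\tau h},
\qquad v^\star(s)=\dot x^\star(\tau(s)).
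\end{equation}
So $v^\star$ is an equilibrium branch of \eqref{red7}. Its linearization is a
positive multiple of $A(\tau(s))$, and again behaves as in (H2). At the point
\eqref{red6},
\begin{equation}
\label{red9}
F=0, \qquad \partial_vF=A_0/\nu, \qquad \partial_qF=b .
\end{equation}
The aim of this section is to prove the following.

\begin{prop}
\label{prop_sec}
There are $\delta_1,\eps_1,\theta_1>0$ such that \eqref{red7} has a solution
$v(s,\eps)$ defined for
\[
\abs s\leqslant\delta_1, \qquad 0<\abs\eps<\eps_1, \qquad
\abs{\arg\eps}<\theta_1,
\]
which is holomorphic in $\eps$. On this set $v-v^\star=\cO(\eps)$, and
$\partial_sv$ and $\partial_s^2v$ are bounded.
\end{prop}

For the rest of the section, $S$, $B$, $\rho_j$, $a$ and $\kappa$ refer to the
linearization of \eqref{red7}, $v_1$ is the corresponding first order term of
Lemma \ref{lem_track}, and a prime denotes $\dd/\dd s$. By Taylor's formula,
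the substitution
\begin{equation}
\label{red10}
v=v^\star(s)+\eps v_1(s)+\eps S(s)y, \qquad \zeta=1/\eps,
\end{equation}
transforms \eqref{red7} into
\begin{equation}
\label{red11}
y'=\zeta B(s)y+R(y,s,\eps).
\end{equation}
Here $R$ is continuous, and holomorphic in $(y,\eps)$. There is a constant $M$
bounding both $R$ and its Lipschitz constant in $y$, for $\abs y\leqslant1$,
small real $s$ and small complex $\eps$.

Lemma \ref{lem_track}, applied to \eqref{in2}, gives
$\dot x_\eps=g(x_\eps,\tau)/\eps=\dot x^\star+\cO(\eps^{1/2})$. The delayed
solutions thus produce solutions of \eqref{red7} which converge uniformly to
$v^\star$ near $s=0$. Applying the lemma a second time, we obtain the
following property for some $T>0$:
\begin{equation}
\label{red12}
\text{for all large real $\zeta$, \eqref{red11} has a solution $\tilde y$ with
$\abs{\tilde y}\leqslant1$ on $[-T,T]$.}
\end{equation}
We decrease $T$ so that $8MT\leqslant1$ and $2T\max\abs{\rho_j}\leqslant\ln2$,
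and so that $\abs a\leqslant\kappa$ and $a'\geqslant c$ on $[-T,T]$.


\subsection{Solutions with Jumps}
\label{ssec_jump}

Let $\Sigma=\{\abs\zeta>\Lambda_0,\ \abs{\arg\zeta}<\theta_0\}$, with
$\Lambda_0$ large and $\theta_0$ small, and let
$\Psi_j(s)=\int_0^s\rho_j(r)\,\dd r$. For $\zeta\in\Sigma$, the function
$\re(\zeta\Psi_j)$ is strictly convex on $[-T,T]$ and has an interior minimum
at a point $\sigma_j(\zeta)$. This is the time at which the $j$-th mode loses
stability. By the implicit function theorem, $\sigma_j$ is a Lipschitz function
of $\arg\zeta$, and it vanishes for real $\zeta$. We put
\begin{equation}
\label{jp1}
w_j(\zeta)=\max_{\abs s\leqslant T}\re\bigl(-\zeta\Psi_j(s)\bigr)
=-\re\bigl(\zeta\Psi_j(\sigma_j(\zeta))\bigr).
\end{equation}
This is a convex function of $\zeta$, and
\begin{equation}
\label{jp2}
0\leqslant w_j(\zeta)\leqslant\abs{\sigma_j(\zeta)}\,\abs{\re(\zeta\rho_j(0))}
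\leqslant C\abs\zeta(\arg\zeta)^2 .
\end{equation}
The principal solution $U(s,r)$ of $y_-'=\zeta A_-y_-$ satisfies
$\norm{U(s,r)}\leqslant\e^{-\kappa\abs\zeta(s-r)}$ for $r\leqslant s$.

We integrate each mode in the direction in which it contracts. For
$\zeta,\zeta'\in\Sigma$ with $\abs{\zeta-\zeta'}\leqslant1$, we define an
operator $\cK=\cK_{\zeta,\zeta'}$ on bounded measurable functions
$k:[-T,T]\to\C^n$ by
\begin{equation}
\label{jp3}
(\cK k)_-(s)=\int_{-T}^sU(s,r)k_-(r)\,\dd r, \qquad
(\cK k)_j(s)=\int_{\mp T}^s\e^{\zeta[\Psi_j(s)-\Psi_j(r)]}k_j(r)\,\dd r ,
\end{equation}
where the lower limit is $-T$ if $s\leqslant\sigma_j(\zeta')$ and $+T$
otherwise. All kernels are bounded by $2$, so that
$\norm{\cK k}_\infty\leqslant2\norm k_1$. Since $8MT\leqslant1$, the map
$y\mapsto\cK R(y)$ sends the unit ball of the supremum norm into the ball of
radius $\frac12$. It has Lipschitz constant at most $\frac12$, both for the
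supremum norm and for the $L^1$ norm. Let $y(s;\zeta,\zeta')$ be its fixed
point. It solves \eqref{red11}, except that its $j$-th component may jump at
$\sigma_j(\zeta')$. For fixed $\zeta'$ it is holomorphic in $\zeta$, being a
uniform limit of holomorphic iterates. The same is then true of
\begin{equation}
\label{jp4}
\Delta_j(\zeta,\zeta')=\int_{-T}^T\e^{-\zeta\Psi_j(r)}
R_j\bigl(y(r;\zeta,\zeta'),r,1/\zeta\bigr)\,\dd r .
\end{equation}
We write $\Delta_j(\zeta)=\Delta_j(\zeta,\zeta)$. The jumps of
$y(\cdot\,;\zeta,\zeta)$ have moduli
\begin{equation}
\label{jp5}
J_j(\zeta)=\e^{-w_j(\zeta)}\abs{\Delta_j(\zeta)}\leqslant1,
\end{equation}
and we put $J=\max\{J_1,J_2\}$.

\begin{lemma}
\label{lem_real}
There is $\psi_0>0$ such that $J(\zeta)\leqslant4\e^{-\psi_0\zeta/2}$ for large
real $\zeta$.
\end{lemma}

\begin{proof}
Let $\psi=\re\Psi_1$, $\psi_0=\min\psi(\pm T)>0$ and
$\norm y_*=\sup_s\e^{-\zeta\psi(s)/2}\abs{y(s)}$. The solution in \eqref{red12}
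satisfies $\tilde y=\cK_{\zeta,\zeta}R(\tilde y)+y^0$. Here $y^0(s)$ is
obtained by applying the kernels in \eqref{jp3}, with $r$ equal to the lower
limit of integration, to the corresponding components of $\tilde y(\pm T)$.

After multiplication by $\e^{\zeta[\psi(r)-\psi(s)]/2}$, all kernels are
bounded by $1$. For the critical modes this holds because
$\psi(s)\leqslant\psi(r)$ on the domain of integration, and for the stable ones
because $\abs{\psi'}\leqslant\kappa$. It follows that
$\norm{y^0}_*\leqslant\e^{-\psi_0\zeta/2}$, and that $y=y(\cdot\,;\zeta,\zeta)$
satisfies
$\norm{y-\tilde y}_*\leqslant\frac12\norm{y-\tilde y}_*+\norm{y^0}_*$. Since
$\tilde y$ is continuous and $y$ jumps only at $s=0$, where $\psi$ vanishes, we
get $J\leqslant2\norm{y-\tilde y}_*\leqslant4\e^{-\psi_0\zeta/2}$.
\end{proof}

The functions $\Delta_j(\zeta)$ need not be holomorphic, because the jumps move
with $\arg\zeta$. The error, however, is proportional to the jumps themselves.

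\begin{lemma}
\label{lem_dbar}
The functions $\Delta_j(\zeta)$ are locally Lipschitz in $\Sigma$, and almost
everywhere
\begin{equation}
\label{jp6}
\abs{\bar\partial\Delta_j(\zeta)}\leqslant
\frac{C}{\abs\zeta}\,\e^{w_j(\zeta)}J(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Let $y=y(\cdot\,;\zeta,\zeta)$ and $\hat y=y(\cdot\,;\zeta,\zeta')$. Then
\[
\hat y-y=\cK_{\zeta,\zeta'}\bigl[R(\hat y)-R(y)\bigr]
+\bigl(\cK_{\zeta,\zeta'}-\cK_{\zeta,\zeta}\bigr)R(y).
\]
The last term has no stable component. Its $j$-th component equals
$\pm\e^{\zeta\Psi_j(s)}\Delta_j(\zeta)$ between $\sigma_j(\zeta)$ and
$\sigma_j(\zeta')$, and vanishes elsewhere. This interval has length at most
$C\abs{\zeta-\zeta'}/\abs\zeta$, so that
$\abs{\e^{\zeta\Psi_j(s)}}\leqslant C\e^{-w_j(\zeta)}$ on it. The contraction
property in $L^1$ gives
$\norm{\hat y-y}_1\leqslant CJ(\zeta)\abs{\zeta-\zeta'}/\abs\zeta$, and thus
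\begin{equation}
\label{jp7}
\abs{\Delta_j(\zeta)-\Delta_j(\zeta,\zeta')}\leqslant
\frac{C}{\abs\zeta}\,\e^{w_j(\zeta)}J(\zeta)\abs{\zeta-\zeta'} .
\end{equation}
The functions $\Delta_j(\cdot,\zeta')$ are holomorphic, locally uniformly
bounded, and take the value $\Delta_j(\zeta')$ at $\zeta'$. Hence \eqref{jp7}
shows that $\Delta_j$ is locally Lipschitz. Letting $\zeta$ tend to a point
$\zeta'$ of differentiability, we obtain \eqref{jp6} at $\zeta'$.
\end{proof}


\subsection{Propagation of the Delay}
\label{ssec_prop}

We now extend Lemma \ref{lem_real} to a sector. The error \eqref{jp6} is
removed by the device used in the similarity principle for generalized analytic
functions \cite{Ve}. The weights $w_j$ do no harm, because they are quadratic
in the angle.

\begin{lemma}
\label{lem_prop}
There are $c_1,\gamma>0$ such that $J(\zeta)\leqslant\e^{-c_1\abs\zeta}$
whenever $\abs{\arg\zeta}\leqslant\gamma/2$ and $\abs\zeta$ is large.
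\end{lemma}

\begin{proof}
Let $D$ be the disc $\abs{\zeta-\Lambda}<\gamma\Lambda$, where
$\gamma\leqslant\frac12$ is small and $\Lambda$ is large, so that
$\overline D\subset\Sigma$. The constants $C$ below do not depend on $\gamma$
or $\Lambda$.

\begin{itemize}
\item {\it Step 1: A subharmonic function.}

On the open set $D_j=\{\zeta\in D: J_j>J/2\}$ the function $\Delta_j$ does not
vanish. Let $\mu_j=\bar\partial\Delta_j/\Delta_j$ on $D_j$, and $\mu_j=0$
elsewhere. By \eqref{jp6}, $\abs{\mu_j}\leqslant C/\Lambda$. The Cauchy
transform $k_j=\mu_j*\frac1{\pi\zeta}$ is continuous, solves
$\bar\partial k_j=\mu_j$ in the sense of distributions, and satisfies
$\abs{k_j}\leqslant2\gamma\Lambda\sup\abs{\mu_j}\leqslant C\gamma$. We take
$\gamma$ so small that $\abs{k_j}\leqslant\frac14$. By Weyl's lemma,
$\Delta_j\e^{-k_j}$ is holomorphic in $D_j$. Consider
\begin{equation}
\label{pr1}
\Phi=\max\{\Phi_1,\Phi_2\}, \qquad
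\Phi_j=\ln J_j-\re k_j+w_1+w_2=\ln\abs{\Delta_j\e^{-k_j}}+w_{3-j}.
\end{equation}
These functions are continuous with values in $[-\infty,\infty)$. Since
$w_{3-j}$ is convex, $\Phi_j$ is subharmonic in $D_j$.

A point of $D$ at which $J>0$ belongs to at least one $D_j$. If it does not
belong to $D_j$, then $\Phi_j\leqslant\Phi_{3-j}-\ln2+\frac12<\Phi_{3-j}$ at
this point, and $\Phi=\Phi_{3-j}$ in a neighbourhood. Thus $\Phi$ is
subharmonic wherever $J>0$. At the remaining points $\Phi=-\infty$, and the
mean value inequality is trivial. Hence $\Phi$ is subharmonic in $D$, or
identically $-\infty$.

\item {\it Step 2: The two constants theorem.}

By \eqref{jp2} and \eqref{jp5}, $\Phi\leqslant\frac14+C\gamma^2\Lambda$ in $D$.
On the real diameter we have $w_j=0$, and Lemma \ref{lem_real} gives
$\Phi\leqslant2-\psi_0\Lambda/4<0$. In either half disc, the harmonic measure
of the diameter is at least $1-\frac4\pi\arctan\frac12>\frac13$ at all points
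with $\abs{\zeta-\Lambda}\leqslant\gamma\Lambda/2$. At these points the two
constants theorem \cite{Ra} yields
\[
\ln J\leqslant\Phi+\tfrac14\leqslant
2+\Bigl(C\gamma^2-\frac{\psi_0}{12}\Bigr)\Lambda .
\]
\end{itemize}
We fix $\gamma$ with $C\gamma^2\leqslant\psi_0/24$, and take
$\Lambda=\abs\zeta$ and $c_1=\psi_0/30$.
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{prop_sec}}]
Choose $\delta_0<T$ with $4\delta_0\max\norm{B}\leqslant c_1$. Then choose
$\theta_1\leqslant\gamma/4$ such that $\abs{\sigma_j(\zeta)}<\delta_0$ for
$\abs{\arg\zeta}\leqslant2\theta_1$. For large $\zeta$ in this sector, let
$Y(s,\zeta)$ be the solution of \eqref{red11} with $Y(-T,\zeta)=0$. It
coincides with $y(s;\zeta,\zeta)$ up to $s=-\delta_0$. On
$[-\delta_0,\delta_0]$, as long as $\abs Y\leqslant1$, Gronwall's lemma and
Lemma \ref{lem_prop} give
\[
\abs{Y-y}\leqslant2J(\zeta)\,\e^{2\delta_0(\abs\zeta\max\norm B+M)}
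\leqslant C\e^{-c_1\abs\zeta/2}.
\]
Since $\abs y\leqslant\frac12$, the solution $Y$ exists and satisfies
$\abs Y<1$ on $[-T,\delta_0]$. As the solution of an initial value problem, it
is holomorphic in $\zeta$.

On the two rays $\arg\zeta=\pm\theta_1$ the equation is hyperbolic near $s=0$:
there is $\delta_1\leqslant\delta_0/2$ such that
$\abs{\re(\zeta\rho_j(s))}\geqslant c\abs\zeta$ for
$\abs s\leqslant2\delta_1$. We integrate each component from the endpoint
$\pm2\delta_1$ from which it contracts, and find $\abs{\zeta Y}\leqslant C$ for
$\abs s\leqslant\delta_1$ on these rays. Between the rays, $\zeta Y$ grows at
most linearly. By the Phragm\'en--Lindel\"of principle it is bounded there too,
uniformly in $s$.

Define $v$ by \eqref{red10} with $y=Y$. Then $v=v^\star+\cO(\eps)$, and
\eqref{red11} gives $v'={v^\star}'+\cO(\eps)$. Finally,
$\eps v''=\partial_vG\,v'+\partial_sG$. The right-hand side vanishes when
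$(v,v',\eps)$ is replaced by $(v^\star,{v^\star}',0)$, so it is $\cO(\eps)$.
\end{proof}


\section{Regularity of the Input}
\label{sec_reg}

The second step of the proof is a regularity result, in which the bifurcation
enters only through the existence of imaginary eigenvalues.

\begin{prop}
\label{prop_reg}
Let $F(v,s,p,q,\eps)\in\C^N$, with $v\in\C^N$ and $p,q\in\C^m$, be holomorphic
near the point $(v_0,0,0,q_0,0)$. Assume that
\begin{itemize}
\item at this point $F=0$, the matrices $A=\partial_vF$ and $b=\partial_qF$ are
real, and $A$ is invertible;
\item there are row vectors $\ell_1,\dots,\ell_m$ with
$\ell_iA=\ii\omega_i\ell_i$ and $\omega_i>0$, such that the $\ell_ib$ form a
basis of $\C^m$;
\item $\ph$ is of class $C^3$, $\ph(0)=0$ and $\ph'(0)=q_0$;
\item the equation $\eps v'=F(v,s,\ph,\ph',\eps)$ has a solution $v(s,\eps)$
for $\abs s\leqslant\delta_1$, $0<\abs\eps<\eps_1$, $\abs{\arg\eps}<\theta_1$,
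which is holomorphic in $\eps$, has bounded derivatives $v'$ and $v''$, and
satisfies $v(0,\eps)=v_0+\cO(\eps)$.
\end{itemize}
Then $\ph$ is analytic near $0$.
\end{prop}

We first show that this completes the proof of the converse statements.

\begin{proof}[{\sc Proof of Theorem \ref{thm_main}}]
If $\ph$ is analytic, we apply Theorem \ref{thm_ne}. If the bifurcation is
delayed, then Proposition \ref{prop_sec}, \eqref{red9} and (H3) provide the
assumptions of Proposition \ref{prop_reg}, with $\ell_1=\ell$ and
$\omega_1=\omega_0/\nu$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thm_vec}}]
Again, one direction is Theorem \ref{thm_ne}. For the other, let
$K=PA_0P^{-1}-A_0$, where $P$ is a real matrix close to the identity. Then
$A_0+K$ has the same spectrum as $A_0$. Since $a'(0)$ and $\nu$ depend
continuously on $K$, the system \eqref{pro2} satisfies (H1), (H2) and (H4),
with $\nu>0$. Its critical left eigenvector is $\ell P^{-1}$.

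The vectors $\re\ell$ and $\im\ell$ are linearly independent, so the vectors
$\ell P^{-1}$ fill a neighbourhood of $\ell$ in $\C^n$. As $b$ has rank $m$, we
can choose $P_1,\dots,P_m$ arbitrarily close to the identity such that the
$\ell P_i^{-1}b$ form a basis of $\C^m$. Suppose that the $m$ corresponding
systems have a delay. We apply Proposition \ref{prop_sec} to each of them, and
combine the $m$ equations \eqref{red7} into one system in $\C^{nm}$, with the
common input $\ph(s)$. Its linearization is block diagonal, and Proposition
\ref{prop_reg} applies, with $\ell_i$ equal to $\ell P_i^{-1}$ in the $i$-th
block and zero in the others.
\end{proof}


\subsection{An Elliptic Estimate}
\label{ssec_ell}

Fix $\theta\in(0,\theta_1)$ so small that the only eigenvalues of $A$ making an
angle at most $\theta$ with the imaginary axis are purely imaginary. Let
\begin{equation}
\label{el1}
\Omega=\{\eta\in\C: 0<\abs\eta<1,\ \abs{\arg\eta}<\theta\},
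\end{equation}
and let $H$ be the Banach algebra of bounded holomorphic functions of
$\eta\in\Omega$. From now on the norm of a vector is the sum of the norms of
its components. We put $\xi_0=1+2\norm A$.

The next lemma is the point at which we use that the input does not depend on
$\eps$. Each high frequency of the input resonates with the critical mode for
some value of $\eps$, and can be read off there.

\begin{lemma}
\label{lem_sym}
There is a constant $C$ such that for all real $\xi$ with
$\abs\xi\geqslant\xi_0$, all $V\in H^N$ and all $Q\in\C^m$,
\begin{equation}
\label{el2}
\norm V+\norm Q\leqslant C\norm{(\ii\xi\eta-A)V-bQ}.
\end{equation}
\end{lemma}

\begin{proof}
Let $k=(\ii\xi\eta-A)V-bQ$. If $\xi>0$, the point $\omega_i/\xi$ lies in
$\Omega$, and $\ell_ibQ=-\ell_ik(\omega_i/\xi)$. If $\xi<0$, we have
$\bar\ell_ibQ=-\bar\ell_ik(\omega_i/\abs\xi)$. In both cases
$\norm Q\leqslant C\norm k$.

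For $\eta\in\partial\Omega$, the number $\ii\xi\eta$ either lies on one of the
lines $\ii\e^{\pm\ii\theta}\R$, which contain no eigenvalue of $A$, or has
modulus at least $\xi_0$. Hence $(\ii\xi\eta-A)^{-1}$ is bounded on
$\partial\Omega$, uniformly in $\xi$. The upper limit of
$\norm{V(\eta)}=\norm{(\ii\xi\eta-A)^{-1}(k(\eta)+bQ)}$ at every boundary point
is thus at most $C\norm k$. The maximum principle gives \eqref{el2}.
\end{proof}

Let $W$ be the Wiener algebra of functions
$U(t)=\int\e^{\ii\xi t}\hat U(\xi)\,\dd\xi$ with $\hat U\in L^1(\R,H)$. We use
the norms
\begin{equation}
\label{el3}
\norm U_W=\int\norm{\hat U(\xi)}\,\dd\xi, \qquad
\norm U_{-1}=\int\frac{\norm{\hat U(\xi)}}{1+\abs\xi}\,\dd\xi .
\end{equation}
The first is submultiplicative, invariant under translations, and dominates the
supremum norm. We adjoin a unit to $W$ when constants are needed.

For small $\delta>0$ we rescale $s=\delta t$, $\eps=\delta\eta$, and collect
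all quantities in one unknown $Z=(V,Q,P)$, where
\begin{equation}
\label{el4}
V=v(\delta t,\delta\eta)-v_0, \qquad Q=\ph'(\delta t)-q_0, \qquad
P=(\delta t,\ph(\delta t),\delta\eta).
\end{equation}
A prime on these functions denotes $\dd/\dd t$. They satisfy
\begin{equation}
\label{el5}
\eta V'=AV+bQ+A_1P+F_2(Z), \qquad P'=\delta\,(1,q_0+Q,0),
\end{equation}
where the matrix $A_1$ and the holomorphic function $F_2=\cO(\norm Z^2)$ do not
depend on $\delta$. With $EZ=(\eta V,P)$ and $\cA Z=(AV+bQ+A_1P,0)$, we write
\eqref{el5} as
\begin{equation}
\label{el6}
LZ=\cN(Z), \qquad LZ=(EZ)'-\cA Z, \qquad
\cN(Z)=\bigl(F_2(Z),\delta\,(1,q_0+Q,0)\bigr).
\end{equation}

\begin{lemma}
\label{lem_ell}
There is a constant $C_0$, independent of $\delta$, such that
\begin{equation}
\label{el7}
\norm U_W\leqslant C_0\bigl(\norm{LU}_W+\norm U_{-1}\bigr)
\end{equation}
for every compactly supported $U=(V,Q,P)$ such that $U$ and $(EU)'$ have
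components in $W$, and $Q$ is independent of $\eta$.
\end{lemma}

\begin{proof}
The Fourier transform of $LU$ is
$\bigl((\ii\xi\eta-A)\hat V-b\hat Q-A_1\hat P,\ \ii\xi\hat P\bigr)$. For
$\abs\xi\geqslant\xi_0$ it controls $\hat P$, and then $\hat V$ and $\hat Q$ by
Lemma \ref{lem_sym}. The frequencies $\abs\xi<\xi_0$ contribute at most
$(1+\xi_0)\norm U_{-1}$.
\end{proof}

On $[-3,3]$ the functions $Z$, $Z'$ and $Z''$ are $\cO(\delta)$, uniformly in
$\eta$. We multiply $Z$ by a fixed smooth function supported in $(-3,3)$ and
equal to $1$ on $[-2,2]$, and keep the name $Z$ for the product. Then
\eqref{el6} holds on $(-2,2)$. Two integrations by parts give
$\norm{\hat Z(\xi)}\leqslant C\delta/(1+\xi^2)$, so that
$\norm Z_W=\cO(\delta)$.

Write $\cN(Z)=\cN(0)+\sum_{\abs\alpha\geqslant1}c_\alpha Z^\alpha$, and
introduce the majorant
$\mathfrak n(r)=\sum_{\abs\alpha\geqslant1}\norm{c_\alpha}r^{\abs\alpha}$. We
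have $\mathfrak n'(r)\leqslant C(\delta+r)$ for small $r$. We can thus fix
first $r$, smaller than the radius of convergence, and then $\delta$, such that
\begin{equation}
\label{el8}
C_0\,\mathfrak n'(r)\leqslant\tfrac14, \qquad \norm Z_W\leqslant\tfrac14r .
\end{equation}
Lemma \ref{lem_ell} will be applied to functions obtained from $Z$ by
differentiation, translation and multiplication by functions of $t$. Their
$Q$-components are all independent of $\eta$.


\subsection{Smoothness}
\label{ssec_smooth}

Let $W_{\rm loc}$ be the space of functions $U$ on $(-2,2)$ such that
$\chi U\in W$ for all $\chi\in C_c^\infty(-2,2)$.

\begin{lemma}
\label{lem_smooth}
The function $Z$ is of class $C^\infty$ on $(-2,2)$, and all its derivatives
belong to $W_{\rm loc}$.
\end{lemma}

\begin{proof}
Assume that $Z$ is of class $C^k$ and that $Z,\dots,Z^{(k)}\in W_{\rm loc}$,
which is true for $k=0$. Put $Y=Z^{(k)}$. By \eqref{el6}, $EY$ is of class
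$C^1$ and $(EY)'\in W_{\rm loc}$. Let $D_dU(t)=[U(t+d)-U(t)]/d$. If
$U'\in W_{\rm loc}$, then $D_dU$ is an average of translates of $U'$, and stays
bounded in $W_{\rm loc}$ as $d\to0$.

We have $D_d\,\cN(Z)=M_dD_dZ$, where
\[
M_d=\int_0^1\partial\cN\bigl(Z+\vartheta[Z(\cdot+d)-Z]\bigr)\,\dd\vartheta .
\]
Multiplication by $M_d$ has norm at most $\mathfrak n'(r)$ on $W$, and the
derivatives of $M_d$ up to order $k$ are bounded in $W_{\rm loc}$. For
$\chi\in C_c^\infty(-2,2)$ and small $d$, Leibniz' rule gives
\begin{equation}
\label{sm1}
L(\chi D_dY)=M_d\,\chi D_dY
+\chi\sum_{j<k}\binom kjM_d^{(k-j)}D_dZ^{(j)}+\chi'D_d(EY).
\end{equation}
The last two terms are bounded in $W$ as $d\to0$. Moreover,
$\chi D_dY-D_d(\chi Y)=-(D_d\chi)Y(\cdot+d)$ is bounded in $W$, and
$\norm{D_d(\chi Y)}_{-1}\leqslant\norm{\chi Y}_W$. Lemma \ref{lem_ell} and
\eqref{el8} therefore yield
\[
\norm{\chi D_dY}_W\leqslant\tfrac14\norm{\chi D_dY}_W+C,
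\]
with $C$ independent of $d$. Hence $D_d(\chi Y)$ is bounded in $W$. By Fatou's
lemma, $\abs\xi\,\norm{\widehat{\chi Y}(\xi)}$ is integrable, which means that
$\chi Y$ is of class $C^1$ with derivative in $W$. This completes the
induction.
\end{proof}


\subsection{Analyticity}
\label{ssec_ana}

To estimate the derivatives we use powers of a single cut-off function, an idea
due to Kato \cite{Ka} (see also \cite{Ha}), together with Cauchy's method of
majorants.

\begin{proof}[{\sc Proof of Proposition \ref{prop_reg}}]
Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. Let $Z_0=Z$,
$N_0=\cN(Z)$ and, for $k\geqslant1$,
\begin{equation}
\label{an1}
Z_k=\frac{\chi^k}{k!}Z^{(k)}, \qquad
N_k=\frac{\chi^k}{k!}\bigl(\cN(Z)\bigr)^{(k)} .
\end{equation}
These functions have finite norms by Lemma \ref{lem_smooth}. By the chain rule,
$N_k$ is the coefficient of $z^k$ in the formal series
$\cN\bigl(\sum_jZ_jz^j\bigr)$. Differentiating \eqref{el6} and \eqref{an1}, we
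find for $k\geqslant1$
\begin{equation}
\label{an2}
LZ_k=N_k+\chi'\,(\cA Z_{k-1}+N_{k-1}), \qquad
Z_k=\frac1k(\chi Z_{k-1})'-\chi'Z_{k-1}.
\end{equation}
The second identity shows that $\norm{Z_k}_{-1}\leqslant C\norm{Z_{k-1}}_W$. By
Lemma \ref{lem_ell}, there is thus a constant $C_1$, independent of $k$, such
that
\begin{equation}
\label{an3}
\norm{Z_k}_W\leqslant C_0\norm{N_k}_W
+C_1\bigl(\norm{Z_{k-1}}_W+\norm{N_{k-1}}_W\bigr).
\end{equation}
For $z\geqslant0$ let $\Theta_l(z)=\sum_{k=0}^l\norm{Z_k}_Wz^k$. Since $W$ is a
Banach algebra, the inequality $\Theta_l(z)\leqslant r$ implies
\[
\sum_{k=1}^l\norm{N_k}_Wz^k\leqslant\mathfrak n(\Theta_l(z))
\leqslant r\,\mathfrak n'(r)\leqslant\frac r{4C_0}.
\]
We multiply \eqref{an3} by $z^k$ and sum. Using \eqref{el8}, we obtain a
constant $C_2$, independent of $l$ and $z$, such that
\begin{equation}
\label{an4}
\Theta_l(z)\leqslant r \quad\Longrightarrow\quad
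\Theta_l(z)\leqslant\tfrac14r+\tfrac14r+C_2z .
\end{equation}
Let $z_0=r/4C_2$. As $\Theta_l$ is continuous and $\Theta_l(0)\leqslant r/4$,
it follows from \eqref{an4} that $\Theta_l(z_0)\leqslant r$ for every $l$.
Hence $\norm{Z^{(k)}(t)}\leqslant r\,k!\,z_0^{-k}$ for all $k$ and all
$\abs t\leqslant1$. In particular $Q$ is analytic on $(-1,1)$, and $\ph$ is
analytic on $(-\delta,\delta)$.
\end{proof}


\section{Design of a Control Restoring the Delay}
\label{sec_res}

For a single Hopf pair and a single input, the operator of Lemma \ref{lem_sym}
is also onto. We can therefore treat the input as an unknown, and choose each
of its Fourier coefficients so as to cancel a pole. This resembles the
determination of canard values at a turning point \cite{BFSW}, except that the
pole lies in the $\eps$-plane, and that the resulting control does not depend
on $\eps$.

\begin{proof}[{\sc Proof of Theorem \ref{thm_res}}]
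Let $x^\star$ be the equilibrium branch for $u=0$, let $A=A_0$ and
$b=\partial_uf(0,0,0)$, and define $\Omega$, $H$ and $\xi_0$ as in Section
\ref{ssec_ell}. We work in the Banach algebra $W_{\rm per}$ of periodic
functions
\[
U(t)=\sum_{j\in\mathbb Z}U_j\e^{\ii j\xi_0t}, \qquad U_j\in H, \qquad
\norm U=\sum_j(1+\abs j)\norm{U_j}<\infty .
\]
We call $U$ real if it takes real values for real $t$ and $\eta$.

\begin{itemize}
\item {\it Step 1: The linear equation.}

Given $k\in W_{\rm per}^n$, we solve $\eta V'-AV-bQ=k$ with $Q$ independent of
$\eta$. For $j\neq0$ put $\eta_j=\omega_0/(\abs j\xi_0)$ and
\begin{equation}
\label{rs1}
Q_j=-\frac{\ell k_j(\eta_j)}{\ell b}\quad(j>0), \qquad
Q_j=-\frac{\bar\ell k_j(\eta_j)}{\bar\ell b}\quad(j<0), \qquad
Q_0=-\sum_{j\neq0}Q_j .
\end{equation}
Let $V_j=(\ii j\xi_0\eta-A)^{-1}(k_j+bQ_j)$ for all $j$. For $j\neq0$, the only
singularity of the resolvent in $\overline\Omega$ is a simple pole at $\eta_j$,
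and \eqref{rs1} makes the residue of $V_j$ vanish. By the maximum principle, as
in Lemma \ref{lem_sym}, $\norm{V_j}\leqslant C\norm{k_j}$. We obtain a bounded
linear map $\cG:k\mapsto(V,Q)$ which preserves real functions. We always have
$Q(0)=0$, and $Q\equiv0$ if $k$ does not depend on $t$.

\item {\it Step 2: The nonlinear equation.}

Fix a smooth real function $e(t)$ of period $2\pi/\xi_0$, with $e(t)=t$ near
$0$. For small $\delta>0$, put $\tau=\delta e(t)$ and
\begin{equation}
\label{rs2}
\Gamma(V,Q)=f(x^\star(\tau)+V,\tau,Q)-AV-bQ-\delta\eta\,\dot x^\star(\tau).
\end{equation}
Apart from the last term, this is a power series in $(V,Q)$ without constant
term, whose linear coefficients vanish at $\tau=0$. By Cauchy's estimates, the
$C^l$ norms of the coefficients grow at most geometrically with the degree,
with a ratio independent of $l$. It follows that $\norm{\Gamma(0,0)}=\cO(\delta)$,
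and that $\Gamma$ has Lipschitz constant $\cO(\delta)$ on balls of radius
$\cO(\delta)$. For small $\delta$, the map $\cG\Gamma$ thus has a real fixed
point $Z=(V,Q)$ of norm $\cO(\delta)$. Since
$\Gamma(Z)=-\delta\eta\,\dot x^\star(0)+\cO(\delta^2)$, and the first term does
not depend on $t$, we have $\norm Q=\cO(\delta^2)$.

\item {\it Step 3: Smoothness.}

Define $\cG_0$ like $\cG$, but with $Q_0=0$, so that it commutes with
translations. Then $Z=\cG_0\Gamma(Z)+Z^0$ for a constant $Z^0$. The translate
$Z(\cdot+t_0)$ is the fixed point of the contraction $\cG_0\Gamma_{t_0}+Z^0$,
where $\Gamma_{t_0}$ is defined with $e(\cdot+t_0)$ in place of $e$. This
contraction is a $C^\infty$ function of $t_0$ and of its argument. By the
implicit function theorem, $t_0\mapsto Z(\cdot+t_0)$ is of class $C^\infty$,
and hence so is $Q$.
\end{itemize}

We now set $u(\tau)=Q(\tau/\delta)$. Then $u(0)=0$ and $u'(0)=\cO(\delta)$. The
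matrix $A_0$ is unchanged and $a'(0)$ changes by $\cO(\delta)$, so \eqref{pro3}
satisfies (H2) for small $\delta$. For $0<\eps<\delta$, let $x_\eps(\tau)$ be
the value of $x^\star(\tau)+V(\tau/\delta)$ at $\eta=\eps/\delta$. By
\eqref{rs2}, this function solves \eqref{pro3} on the interval around $0$ on
which $e(\tau/\delta)=\tau/\delta$. Its derivative is bounded uniformly in
$\eps$, so that $f(x_\eps,\tau,u(\tau))=\cO(\eps)$. Since $x_\eps$ stays
$\cO(\delta)$-close to the origin, where $\partial_xf$ is invertible, it
converges uniformly to the equilibrium branch of \eqref{pro3}.
\end{proof}


\section{Remarks on the hypotheses}
\label{sec_rem}

We finish with some situations which Theorem \ref{thm_main} does not cover.

\begin{itemize}
\item {\it Equilibria which do not move:}

Neither (H3) nor (H4) can be omitted. The equation
$\eps\dot z=(\ph(\tau)+\ii)z$, with $\ph'(0)>0$, violates only (H3). The
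equation $\eps\dot z=(\tau+\ii)z+\ph(\re z)$, with $\ph'(0)=0$, violates only
(H4). Both have the solution $z\equiv0$, whether $\ph$ is analytic or not.

\item {\it Two inputs:}

Let $f(x,\tau,u_1,u_2)$ be analytic, vanish at the origin and satisfy (H2) for
$u=0$, and assume $\ell\,\partial_{u_2}f\neq0$ at the origin. Take any smooth
nonanalytic $u_1(\tau)$ with $u_1(0)=u_1'(0)=0$. Theorem \ref{thm_res} provides
a function $u_2(\tau)$ for which the bifurcation is delayed. The restriction to
one input in Theorem \ref{thm_main}, and the use of more than one system in
Theorem \ref{thm_vec}, are therefore needed for every such $f$.

\item {\it General smooth vector fields:}

By the previous remark, the delay of a single smooth system does not make it
analytic. One may still ask whether an arbitrary smooth $g(x,\tau)$ must be
analytic if its delay persists under all small analytic perturbations. Our
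method does not decide this, since complex values of $\eps$ require a
holomorphic dependence on all variables but one.
\end{itemize}


\end{document}
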